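# How Large May the Laguerre Sieve Be? The Overfitting Threshold for Incubation and Generation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incubation period and the generation time of a disease can be estimated jointly from $n$ transmission pairs by maximizing the likelihood over squared Laguerre series of degrees $m_1$ and $m_2$. Consistency is known for $m_1=m_2=n^\beta$ with $\beta<1$. We determine exactly how large the degrees may be. The estimator is consistent for all bounded densities with finite mean if and only if both degrees diverge and
$$\min\Big\{m_1,\ m_2,\ \sqrt{\max(m_1,m_2)}\Big\}=o(n).$$
Equal degrees may thus grow at any rate $o(n^2)$, and one degree may be arbitrarily large if the other is $o(n)$. Beyond the threshold even the estimated distribution functions are inconsistent, because a fixed amount of mass concentrates on a vanishing interval. In part of that region the estimated reproduction number converges to one, whatever its true value.

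**Keywords:** Laguerre polynomials, sieve estimation, inconsistency of maximum likelihood, epidemics

## 1 Introduction

The basic reproduction number of an epidemic with growth rate $r>0$ is tied to the generation time $G$ by the Euler–Lotka equation $R_0^{-1}=\mathbb E(e^{-rG})$. Infection times are rarely observed, so the law of $G$ must be recovered from symptom onsets, together with the law of the incubation period $I$. Kreiss and Van Keilegom (2020) do this by sieve maximum likelihood, writing each density as $e^{-x}$ times a squared polynomial. They prove consistency for $m_1=m_2=n^\beta$, $\beta<1$, under a tail condition and a condition on characteristic functions.

We ask what the restriction on the degrees protects against, and how much of it is needed. One could suspect that it is unnecessary. The data are smoothed by convolution, and for the index cases alone the unrestricted maximum likelihood estimator is consistent (Groeneboom, 2022). One could equally suspect that there must be fewer parameters than observations.

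Both suspicions are wrong. The estimator is consistent for $(m_1,m_2)=(n^{1.9},n^{1.9})$ and for $(n^{100},n^{0.9})$, but for $(n^{2.1},n^{1.1})$ it reports $R_0=1$ in the limit. The explanation lies in the serial interval $S=G+I_2-I_1$. To place a narrow peak at every observed value of $S$, both fitted densities must have narrow peaks. A Laguerre density of degree $m$ can have peaks of width $m^{-1/2}$ at a fixed positive time, but of width $m^{-1}$ at the origin. Hence the likelihood may profit from declaring that transmission is instantaneous.

Our main contribution is a necessary and sufficient condition on the two degrees (Theorem 4.1), together with a proof that this collapse does occur (Theorem 4.2). To our knowledge, neither a necessary growth restriction nor consistency with more parameters than observations was known for this estimator.

Sufficient growth conditions for sieves go back to Geman and Hwang (1982), and our consistency proof uses the bracketing method of that paper and of Wong and Shen (1995). Squared polynomial densities are due to Gallant and Nychka (1987); see Fenton and Gallant (1996) for rates. The closest inconsistency result that we know is by Maathuis and Wellner (2008). There, as here, an observation confines the latent variables to a lower-dimensional set; see also Ritov (2024). Their analysis rests on an explicit formula for the estimator, which is not available here. We use instead that a random set cannot be fitted efficiently by a convolution of two spread-out measures. This is a weighted relative of results on sumsets inside random sets (Alon and Pham, 2025; Dahia, Marciano and Souza, 2026). We prove it by Maurey's sampling method (Pisier, 1981), which Croot and Sisask (2010) also applied to convolutions.

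Section 2 fixes the model. Section 3 defines the estimator and collects properties of the sieve. Section 4 states, discusses and proves the main results, and Section 5 concludes. The proofs of several lemmas are deferred to the Appendix.

## 2 Model

An index case is infected at an unobserved time $T_1$ in an exposure window $[0,W]$, at a location $C$. The symptom onsets of the index case and of the secondary case are
$$S_1=T_1+I_1,\qquad S_2=T_1+G+I_2 .$$
We have iid copies $X_1,\dots,X_n$ of $X=(S_1,S_2,W,C)$. The serial interval $S=S_2-S_1$ has density $\phi_S$, and $\Delta_i$ denotes its value for pair $i$.

**Assumption (M):** Model.
*The variables $I_1$, $I_2$, $G$ and $(T_1,W,C)$ are independent, and $C$ takes finitely many values and is independent of $W$. Both $I_1$ and $I_2$ have density $\phi_I$, while $G$ and $W$ have densities $\phi_G$ and $\phi_W$. These three densities live on $[0,\infty)$, are bounded and have finite means. Given $(W,C)=(w,c)$, the density $k(t|w,c)$ of $T_1$ is proportional to $e^{r(c)t}$ on $[0,w]$, with known rates $r(c)$.*

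This is the model of Kreiss and Van Keilegom with their principal choice of $k$, and it covers their simulation design. They observe only $\min(W,S_1)$ in place of $W$, which by their Lemma 3.3 yields the same estimator.

Write $x=(s_1,s_2,w,c)$ and $s=s_2-s_1$. If $\mu$ and $\nu$ are candidates for $\phi_I$ and $\phi_G$, then $X$ has density
$$f_{\mu,\nu}(x)=\iint k(s_1-u|w,c)\,\mu(u)\,\mu(s+u-g)\,\nu(g)\,du\,dg. \tag{2.1}$$
All integrals over $x$ refer to Lebesgue measure in $(s_1,s_2)$ times the law of $(W,C)$. We put $f_0=f_{\phi_I,\phi_G}$ and $\rho_H(f,f_0)^2=\int(\sqrt f-\sqrt{f_0})^2$.

We call a pair *early* if $S_1<\min(W,S_2)$, and we denote the probability of this event by $p_E$. Up to a null set, these are the pairs that can be explained by incubation periods of length zero.

With $r_*=\max_c|r(c)|$, define
$$\underline k(x)=\frac{e^{-r_*w}}{w},\qquad \bar k(x)=\frac{e^{r_*w}}{w},\qquad \xi(x)=\min\{1,w,s_1,s_2,|s|,|s_1-w|\}.$$
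Then $\underline k\le k\le\bar k$ on $[0,w]$.

**Remark 2.1.** The variables $\log\underline k(X)$ and $\log\bar k(X)$ are integrable. So is $\log\xi(X)$, with a bound depending only on $\|\phi_W\|_\infty$ and $\|\phi_I\|_\infty$, because $S_1$, $S_2$, $S$ and $S_1-W$ each contain an independent summand with density $\phi_I$. If $\mu$ and $\nu$ are standard exponential, then (2.1) gives
$$f_{\mu,\nu}(x)\ge\zeta_*(x):=\tfrac12\,\underline k\,\xi^2e^{-s_1-s_2}. \tag{2.2}$$
Every density $f$ satisfies
$$\mathbb E\log^+(f/f_0)\le\mathbb E(f/f_0)\le1. \tag{2.3}$$
Together with $f_0\le\bar k\|\phi_G\|_\infty$, these bounds show that $\log f_0(X)$ is integrable.

## 3 Methodology

Let $L_j$ be the Laguerre polynomials and $\ell_j(x)=e^{-x/2}L_j(x)$. The $\ell_j$ form an orthonormal basis of $L^2[0,\infty)$, whose norm we write as $\|\cdot\|$. Let $\mathcal P_m$ be the span of $\ell_0,\dots,\ell_m$, let $\Pi_m$ be the projection onto it, and put
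$$\mathcal G_m=\{\psi^2:\ \psi\in\mathcal P_m,\ \|\psi\|=1\}.$$
The degrees $m_1,m_2\ge1$ are non-random and depend on $n$. The estimator $(\hat\phi_{I,n},\hat\phi_{G,n})$ is any maximizer of
$$\mathcal L_n(\mu,\nu)=\sum_{i=1}^n\log f_{\mu,\nu}(X_i)$$
over the compact sieve $\mathcal G_{m_1}\times\mathcal G_{m_2}$. We write $\mathcal L_n^*$ for the maximum and $\hat F_{I,n},\hat F_{G,n}$ for the estimated distribution functions.

We use the classical identities $\ell_j(0)=1$ and
$$\ell_j'=-\tfrac12\ell_j-\sum_{l<j}\ell_l,\qquad -(x\ell_j')'+\tfrac x4\ell_j=(j+\tfrac12)\ell_j. \tag{3.1}$$
By the second identity, the form $\mathcal E(\psi,\chi)=\int_0^\infty(x\psi'\chi'+x\psi\chi/4)\,dx$ satisfies $\mathcal E(\psi,\ell_j)=(j+\frac12)\langle\psi,\ell_j\rangle$. We abbreviate $\mathcal E(\psi)=\mathcal E(\psi,\psi)$.

Densities are extended by zero to the negative axis, and $V(q)$ is the total variation of $q$ over $\mathbb R$. For non-negative integrable functions and any interval $J$,
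$$V(q*\rho)\le V(q)\textstyle\int\rho,\qquad V(q\mathbf 1_J)\le V(q).$$
We also write $q^\vee(u)=q(-u)$, $\phi(J)=\int_J\phi$, $\phi^b=\phi\mathbf 1_{[b,\infty)}$ and $\omega(u)=\min(1,u)$.

The first two lemmas describe the resolution of the sieve.

**Lemma 3.1.** *Let $m\ge1$, $\phi\in\mathcal G_m$ and $b>0$. For every interval $J\subseteq[0,\infty)$,*
$$\int_J|\phi'|\le4m\,\phi(J)^{1/2},\qquad \int_J|(\omega\phi)'|\le4\sqrt m\,\phi(J)^{1/2}.$$
*Moreover $V(\phi)\le8m$, $V(\omega\phi)\le4\sqrt m$ and $V(\phi^b)\le8\sqrt{m/b}$.*

*Proof.* Let $\phi=\psi^2$. By (3.1), the matrix of differentiation on $\mathcal P_m$ has absolute row and column sums at most $m+\frac12$. Hence
$$\|\psi'\|\le m+\tfrac12,\qquad \int x\psi'^2\le\mathcal E(\psi)\le m+\tfrac12. \tag{3.2}$$
Apply the Cauchy–Schwarz inequality to $\phi'=2\psi\psi'$, and use $|(\omega\phi)'|\le\phi+\sqrt x|\phi'|$. This gives the first two bounds and $\int_b^\infty|\phi'|\le4\sqrt{m/b}$. The jump at $0$ or at $b$ is at most the integral of $|\phi'|$ to its right. ∎

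**Lemma 3.2.** *If $0<\delta\le1$ and $2\delta\le y\le m\delta^2/5000$, then $\mathcal G_m$ contains a density $\kappa[y,\delta]$ which is at least $1/(22\delta)$ on $[y-\delta,y+\delta]$.*

*Proof.* Let $\psi(x)=\delta^{-1/2}(2-|x-y|/\delta)_+$. Then $\|\psi\|^2=16/3$ and $\mathcal E(\psi)\le6y/\delta^2$. Put $e=\psi-\Pi_m\psi$. The projection $\Pi_m$ is also orthogonal for $\mathcal E$, so $\mathcal E(e)\le\mathcal E(\psi)$, and Bessel's inequality gives $\|e\|^2\le\mathcal E(\psi)/m$. For $x\ge y/2$ we obtain
$$e(x)^2\le2\|e\|\Big(\int_{y/2}^\infty e'^2\Big)^{1/2}\le\frac{2\sqrt2\,\mathcal E(\psi)}{\sqrt{my}}\le\frac{17}{\delta^2}\sqrt{\frac ym}\le\frac1{4\delta}.$$
Thus $(\Pi_m\psi)^2\ge1/(4\delta)$ on $[y-\delta,y+\delta]$. Divide by $\|\Pi_m\psi\|^2\le16/3$. ∎

Let $Q_x$ be the conditional law of $(I_1,I_2,G)$ given $X=x$ under $(\mu,\nu)$, obtained by normalizing the integrand in (2.1). Jensen's inequality yields the basic inequality of the EM algorithm (Dempster, Laird and Rubin, 1977):
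$$\log\frac{f_{\tilde\mu,\tilde\nu}(x)}{f_{\mu,\nu}(x)}\ge\int\log\frac{\tilde\mu(u)\tilde\mu(v)\tilde\nu(g)}{\mu(u)\mu(v)\nu(g)}\,dQ_x(u,v,g). \tag{3.3}$$
The sieve is not convex. The next lemma shows that passing to mixtures gains little. Its proof uses Gaussian rounding as in Barvinok (2014).

**Lemma 3.3.** *If $\mu$ and $\nu$ are finite mixtures of elements of $\mathcal G_{m_1}$ and of $\mathcal G_{m_2}$, respectively, then $\mathcal L_n^*\ge\mathcal L_n(\mu,\nu)-4n$.*

*Proof.* Write $\mu=\sum_j\psi_j^2$ with $\psi_j\in\mathcal P_{m_1}$. With independent standard normal $Z_j$, put $\Psi=\sum_jZ_j\psi_j$ and $\tilde\mu=\Psi^2/\|\Psi\|^2\in\mathcal G_{m_1}$. Since $\Psi(u)\sim N(0,\mu(u))$ and $\mathbb E\|\Psi\|^2=1$,
$$\mathbb E\log\frac{\tilde\mu(u)}{\mu(u)}\ge\mathbb E\log Z_1^2>-\frac43$$
whenever $\mu(u)>0$. Construct $\tilde\nu$ in the same way. By (3.3), the mean of $\mathcal L_n(\tilde\mu,\tilde\nu)$ over the normal variables is at least $\mathcal L_n(\mu,\nu)-4n$. ∎

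**Lemma 3.4.** *Under (M), for every $\varepsilon>0$ there are $m$ and $\mu,\nu\in\mathcal G_m$ with $\mathbb E\log(f_0/f_{\mu,\nu})<\varepsilon$.*

*Proof.* By data processing, this divergence is at most $2\,\mathrm{KL}(\phi_I\|\mu)+\mathrm{KL}(\phi_G\|\nu)$. So it suffices to approximate one bounded density $\phi$ with finite mean. Polynomials are dense in $L^4(e^{-x}dx)$. Choose polynomials $P_j\to(e^x\phi)^{1/4}$ in this space and almost everywhere, and put $\psi_j=(P_j^2+t)e^{-x/2}$ with $0<t<1$. Then $\limsup\|\psi_j\|\le1+t$. The functions $\phi\log(\phi/\psi_j^2)$ have a non-positive limit and the integrable majorant $\phi(x)(\log^+\|\phi\|_\infty+x-2\log t)$. By Fatou's lemma, the divergence from $\phi$ to $\psi_j^2/\|\psi_j\|^2$ has upper limit at most $2\log(1+t)$. ∎

## 4 Theory

Define
$$A_n=\min(\sqrt{m_1},m_2),\qquad B_n=\min(m_1,\sqrt{m_2}),$$
$$D_n=\max(A_n,B_n)=\min\Big\{m_1,m_2,\sqrt{\max(m_1,m_2)}\Big\}.$$
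The *effective dimension* is $d_n=D_n$ if $p_E>0$ and $d_n=A_n$ if $p_E=0$. We measure the error by
$$\mathrm{Err}_n=\max\big(\|\hat F_{I,n}-F_I\|_\infty,\ \|\hat F_{G,n}-F_G\|_\infty\big).$$
The abbreviation w.h.p. means with probability tending to one.

**Theorem 4.1.** *Suppose that (M) holds.*

*(a) If $\min(m_1,m_2)\to\infty$ and $d_n/n\to0$, then $\rho_H(f_{\hat\phi_{I,n},\hat\phi_{G,n}},f_0)=o_P(1)$ and $\mathrm{Err}_n=o_P(1)$.*

*(b) There are constants $\Gamma,\eta>0$, depending only on the law of $X$, with the following property. If $d_n\ge\Gamma n$, then w.h.p. one of $\hat\phi_{I,n}$ and $\hat\phi_{G,n}$ gives mass more than $\eta$ to an interval of length $1/d_n$. In particular, $\mathrm{Err}_n\ge\eta/3$ w.h.p.*

*(c) Fix the law of $(T_1,W,C)$. Then $\mathrm{Err}_n=o_P(1)$ for all $\phi_I,\phi_G$ allowed by (M) if and only if $\min(m_1,m_2)\to\infty$ and $D_n/n\to0$.*

For the second theorem, let $\hat r_n$ be a consistent estimator of $r>0$ and put $\hat R_{0,n}=1/\int e^{-\hat r_nt}\hat\phi_{G,n}(t)\,dt$.

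**Theorem 4.2.** *Suppose that (M) holds and that $m_1/n^2$, $m_2/n$ and $m_1/m_2$ all tend to infinity. Then, in probability, $\hat F_{G,n}(a)\to1$ for every $a>0$, and $\hat R_{0,n}\to1$.*

We discuss the results first and prove them in Sections 4.2 and 4.3.

### 4.1 Discussion of Theorems 4.1 and 4.2

For $m_j=\lceil n^{\beta_j}\rceil$ with $\beta_j>0$ the theorems give the following picture.

| Exponents | Behaviour of the estimator |
|---|---|
| $\min(\beta_1,\beta_2)<1$ or $\max(\beta_1,\beta_2)<2$ | consistent for all $\phi_I,\phi_G$ |
| $1<\beta_1<2<\beta_2$ | consistent if and only if $p_E=0$ |
| $\beta_1>2$ and $\beta_2>1$ | inconsistent for all $\phi_I,\phi_G$ |
| $\beta_1>2$ and $1<\beta_2<\beta_1$ | in addition, $\hat R_{0,n}\to1$ |

In the equal-degree setting of Kreiss and Van Keilegom, the exact range for consistency at all densities is therefore $0<\beta<2$. Part (a) needs neither their tail condition nor their Assumption (C). It gives $\hat R_{0,n}\to R_0$ by the argument of their Corollary 4.5. Since $r>0$ implies $R_0>1$, the limit in Theorem 4.2 is always wrong.

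**Remark 4.3.** Part (b) says more than that the fitted densities are rough. A density with $n$ narrow peaks can have an accurate distribution function, as a smoothed empirical measure shows. Here, however, mass placed by one factor of the convolution is spread out again by the other factors, unless these have peaks of substantial mass. The likelihood rewards such peaks, and they distort the distribution functions.

### 4.2 Proof of Theorem 4.1

Let $d_{n,i}=D_n$ if pair $i$ is early and $d_{n,i}=A_n$ otherwise. Then $d_{n,i}\le d_n$ almost surely. The letter $K$ denotes constants which do not depend on $n$ or on the degrees.

We first bound (2.1) by a function of the serial interval. If $x$ is not early, the integrand vanishes unless $u\ge\max(s_1-w,-s)\ge\xi$, and then $\omega(u)\ge\xi$. If $x$ is early, then $v=s+u-g$ satisfies $v+g\ge s\ge\xi$, so $\omega(v)+\omega(g)\ge\xi$. With $H=2\bar k/\xi$ this gives
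$$f_{\mu,\nu}(x)\le\begin{cases}H(x)\,q_0(s),&x\text{ not early},\\ H(x)\,q_1(s),&x\text{ early},\end{cases} \tag{4.1}$$
where
$$q_0=(\omega\mu)^\vee*\mu*\nu,\qquad q_1=\tfrac12\,\mu^\vee*(\omega\mu)*\nu+\tfrac12\,\mu^\vee*\mu*(\omega\nu).$$
For $(\mu,\nu)$ in the sieve, Lemma 3.1 applied to the smoothest factor of each convolution yields
$$V(q_0)\le8A_n,\qquad V(q_1)\le8D_n. \tag{4.2}$$

We need four lemmas, which are proved in Section 6.2. The first two determine the maximal log-likelihood up to $O(n)$.

**Lemma 4.4.** *There is a $K$, depending only on an upper bound for $\|\phi_S\|_\infty$, such that w.h.p. the following holds for all $\mathcal I\subseteq\{1,\dots,n\}$ simultaneously.*

*(i) Every continuous $q\ge0$ with $\int q\le1$ satisfies*
$$\sum_{i\in\mathcal I}\log q(\Delta_i)\le|\mathcal I|\log\Big(1+\frac{V(q)}n\Big)+K\sqrt{n|\mathcal I|}.$$

*(ii) Every $(\mu,\nu)$ in the sieve satisfies*
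$$\sum_{i\in\mathcal I}\log f_{\mu,\nu}(X_i)\le\sum_{i\in\mathcal I}\log\Big[H(X_i)\Big(1+\frac{d_{n,i}}n\Big)\Big]+K\sqrt{n|\mathcal I|}.$$

**Lemma 4.5.** *Let $\sigma(x)=\sqrt{1+s_1+s_2}$ and $\zeta(x)=\underline k\,\xi^2(1+s_1)^{-2}\sigma^{-1}$. There is an absolute constant $K_0\ge1$ such that, for every $(\mu_*,\nu_*)$ in the sieve,*
$$\mathcal L_n^*\ge\sum_{i=1}^n\log\max\Big\{f_{\mu_*,\nu_*}(X_i),\ \frac{d_{n,i}}n\,\zeta(X_i)\,\mathbf 1\Big(d_{n,i}\ge K_0\frac{\sigma(X_i)}{\xi(X_i)}\Big)\Big\}-K_0n.$$

Take $\mu_*$ and $\nu_*$ standard exponential. By (2.2), whichever value the indicator has, the $i$-th maximum is at least
$$\Big(1+\frac{d_{n,i}}n\Big)\frac{\min(\zeta,\zeta_*)}{1+K_0\sigma/\xi}(X_i).$$
The last factor has an integrable logarithm. Together with Lemma 4.4(ii), the law of large numbers gives
$$\Big|\mathcal L_n^*-\sum_{i=1}^n\log\Big(1+\frac{d_{n,i}}n\Big)\Big|\le Kn\quad\text{w.h.p.} \tag{4.3}$$

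The third lemma replaces the number of parameters by $d_n$ in the entropy bound. For $0<b<1$ let
$$\mathcal X_b=\{x:\ \xi(x)\ge2b,\ \max(s_1,s_2,w)\le1/b\},$$
with the early points removed if $p_E=0$. Then $\mathbb P(X\in\mathcal X_b)\to1$ as $b\to0$.

**Lemma 4.6.** *For all $b,\varepsilon\in(0,1)$ there are $K$ and a non-random set of at most $e^{Kd_n}$ functions with the following property. For each $(\mu,\nu)$ in the sieve, the set contains a function $U$ with $U\ge f_{\mu,\nu}$ on $\mathcal X_b$ and $\int_{\mathcal X_b}(U-f_{\mu,\nu})\le\varepsilon$.*

The last lemma is the key to inconsistency. Call $(\mu,\nu)$ *$\eta$-flat* if both densities give mass at most $\eta$ to every interval of length $1/d_n$.

**Lemma 4.7.** *For $\gamma\in(0,1)$ there is an $M$, depending only on $\gamma$, with the following property. For all $\lambda,\tau>0$ there is an $\eta>0$, independent of the degrees, such that w.h.p. every $\eta$-flat $(\mu,\nu)$ in the sieve satisfies*
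$$f_{\mu,\nu}(X_i)\le H(X_i)\max\Big(\frac{\lambda d_n}n,\ M\|\phi_S\|_\infty\Big) \tag{4.4}$$
*for all but at most $\gamma n$ of the pairs whose two onset times are at most $\tau$.*

*Proof of Theorem 4.1(a).* Fix $\gamma\in(0,1)$ and let $\mathcal I=\{i:X_i\notin\mathcal X_b\}$. Eventually $d_n\le n$. By Lemma 4.4(ii) and Remark 2.1, we can choose $b$ so small that $\mathbb P(X\notin\mathcal X_b)\le\gamma/8$ and, w.h.p. and uniformly over the sieve,
$$\sum_{i\in\mathcal I}\log\frac{f_{\mu,\nu}}{f_0}(X_i)\le\sum_{i\in\mathcal I}\Big|\log\frac{2H}{f_0}(X_i)\Big|+K\sqrt{n|\mathcal I|}\le\frac{\gamma n}{16}.$$

Apply Lemma 4.6 with $\varepsilon=(\gamma/8)^2$, and set each $U$ equal to $f_0$ outside $\mathcal X_b$. If $U$ belongs to a density $f=f_{\mu,\nu}$ with $\rho_H(f,f_0)^2\ge\gamma$, then
$$\mathbb E\sqrt{U/f_0}\le\int\sqrt{ff_0}+\sqrt\varepsilon+\frac\gamma8\le1-\frac\gamma4.$$
By Markov's inequality, $\sum_i\log(U/f_0)(X_i)\ge-\gamma n/4$ has probability at most $e^{-\gamma n/8}$. There are only $e^{o(n)}$ functions $U$. Hence w.h.p. all such $(\mu,\nu)$ satisfy
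$$\mathcal L_n(\mu,\nu)\le\mathcal L_n(\phi_I,\phi_G)-3\gamma n/16.$$
On the other hand, Lemma 3.4 and the law of large numbers give $\mathcal L_n^*\ge\mathcal L_n(\phi_I,\phi_G)-\gamma n/16$ w.h.p. This proves Hellinger consistency.

Under $(\mu,\nu)$, the Laplace transform of $S_1$ is the product of those of $T_1$ and $\mu$. That of $S_2$ has the transform of $\nu$ as a further factor. All these transforms are positive. Along any subsequence on which the Hellinger distance tends to zero almost surely, the transforms of $\hat\phi_{I,n}$ and $\hat\phi_{G,n}$ therefore converge to those of $\phi_I$ and $\phi_G$. This implies weak convergence, which is uniform because $F_I$ and $F_G$ are continuous. Every subsequence has such a further subsequence, so $\mathrm{Err}_n=o_P(1)$. ∎

*Proof of Theorem 4.1(b).* Consider the early pairs if $p_E>0$, and all pairs otherwise. This group has probability $p>0$, and its members have $d_{n,i}=d_n$. Put $\gamma=p/4$ and choose $\tau$ with $\mathbb P(\max(S_1,S_2)>\tau)<p/4$. For $\lambda\in(0,1)$, take $M$ and $\eta$ from Lemma 4.7 and put $\Gamma=M\|\phi_S\|_\infty/\lambda$.

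If $d_n\ge\Gamma n$, then w.h.p. every $\eta$-flat $(\mu,\nu)$ satisfies $f_{\mu,\nu}(X_i)\le\lambda H(X_i)d_{n,i}/n$ for at least $pn/3$ indices. Applying Lemma 4.4(ii) to the other indices, we get
$$\mathcal L_n(\mu,\nu)\le\sum_{i=1}^n\log\Big(1+\frac{d_{n,i}}n\Big)+Kn+\frac{pn}3\log\lambda,$$
where $K$ does not depend on $\lambda$. For small enough $\lambda$ this is less than $\mathcal L_n^*$ by (4.3). So w.h.p. no maximizer is $\eta$-flat. The true densities give mass $O(1/d_n)$ to intervals of length $1/d_n$, and hence $\mathrm{Err}_n\ge\eta/3$ w.h.p. ∎

*Proof of Theorem 4.1(c).* Sufficiency follows from (a), since $d_n\le D_n$. For necessity, let $I$ be uniform on $[0,1]$ and $G$ uniform on $[\theta,2\theta]$, where $\theta\ge1$. The distribution functions of $\mathcal G_m$ form a compact set in the supremum norm which contains neither $F_I$ nor $F_G$. So both degrees must diverge.

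Here $S>0$ almost surely, so $p_E=\mathbb P(T_1+I_1<W)$ is positive and does not depend on $\theta$. Suppose that $D_n/n\not\to0$. All preceding statements apply along subsequences. In view of (b), we may therefore assume that $D_n/n$ has a finite positive limit. In the rest of the proof, constants $K$ do not depend on $\theta$. Note that $\|\phi_S\|_\infty\le1/\theta$ and, by Remark 2.1, $\mathbb E|\log H|\le K$.

We first bound $\mathcal L_n^*$ from below. We have $\theta f_0\le\bar k$. Applying (2.3) to the uniform density of $(s_1,s_2)$ on $[0,w+1]\times[0,w+3\theta]$, we conclude that $\mathbb E|\log(\theta f_0)|\le K$. Choose $(\mu_*,\nu_*)$ by Lemma 3.4 with $\varepsilon=1$. By (2.3) again, $\mathbb E|\log(\theta f_{\mu_*,\nu_*})|\le K$. Since $\sigma^2\le4\theta(1+S_1)$, the negative part of $\log(\sqrt\theta\,\zeta)$ also has mean at most $K$.

Choose $t$ so large that the event $\{X\text{ early},\ \sigma/\xi\le t\}$ has probability at least $p_E/2$. In Lemma 4.5, use the second entry of the maximum on this event and the first entry elsewhere. Then w.h.p.
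$$\mathcal L_n^*/n\ge-(1-p_E/4)\log\theta-K.$$

Now apply Lemma 4.7 with $\gamma=p_E/16$, $\lambda=1/\theta$ and $\tau$ such that $\mathbb P(\max(S_1,S_2)>\tau)<\gamma$. W.h.p. every $\eta$-flat $(\mu,\nu)$ satisfies $f_{\mu,\nu}(X_i)\le KH(X_i)/\theta$ for at least $(1-p_E/8)n$ indices. With Lemma 4.4(ii) for the others,
$$\mathcal L_n(\mu,\nu)/n\le-(1-p_E/8)\log\theta+K.$$
For large $\theta$, w.h.p. no maximizer is $\eta$-flat, and so $\mathrm{Err}_n\ge\eta/3$. ∎

### 4.3 Proof of Theorem 4.2

We show that the fitted model explains almost all pairs by generation times near zero. For an unrestricted maximizer, the EM fixed point equation would then finish the proof. That equation is not available in the sieve, and the following lemma takes its place. It is proved in Section 6.3.

**Lemma 4.8.** *For $a>0$ and $\varepsilon\in(0,1)$ there are $b>0$ and $m_0$ with the following property. Let $m\ge m_0$ and let $\nu\in\mathcal G_m$ satisfy $\nu([0,a])\le1-\varepsilon$. Let $Q$ be a probability measure on $[0,\infty)$ with a bounded, compactly supported density and $Q([b,\infty))\le b$. Then $\int\log(\tilde\nu/\nu)\,dQ>0$ for some $\tilde\nu\in\mathcal G_m$.*

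*Proof of Theorem 4.2.* The assumptions give $A_n/n\to\infty$ and $A_n/\sqrt{m_2}\to\infty$. In particular, eventually $d_{n,i}=A_n$ for all $i$. Let $(\mu,\nu)$ be the estimator, and let $Q$ be the law of $G$ under $n^{-1}\sum_iQ_{X_i}$. It has a bounded, compactly supported density.

Fix $b,t>0$ and let $\mathcal I=\{i:Q_{X_i}(G\ge b)\ge t\}$. For $i\in\mathcal I$,
$$t\,f_{\mu,\nu}(X_i)\le\bar k(X_i)\,(\mu^\vee*\mu*\nu^b)(\Delta_i),$$
and this convolution has variation at most $8\sqrt{m_2/b}$. Apply Lemma 4.4(i) on $\mathcal I$ and Lemma 4.4(ii) on its complement. Comparison with (4.3) shows that w.h.p.
$$|\mathcal I|\,\log\frac{t\,(n+A_n)}{n+8\sqrt{m_2/b}}\le Kn.$$
The logarithm tends to infinity, so $|\mathcal I|=o_P(n)$. Since $Q([b,\infty))\le t+|\mathcal I|/n$ and $t$ is arbitrary, $Q([b,\infty))=o_P(1)$ for every $b>0$.

By (3.3) and maximality, $\int\log(\tilde\nu/\nu)\,dQ\le0$ for all $\tilde\nu\in\mathcal G_{m_2}$. Lemma 4.8 therefore forces $\hat F_{G,n}(a)>1-\varepsilon$ w.h.p., for all $a$ and $\varepsilon$. Finally, $e^{-\hat r_na}\hat F_{G,n}(a)\le1/\hat R_{0,n}\le1$ whenever $\hat r_n>0$, and $a$ can be taken arbitrarily small. ∎

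## 5 Conclusion and Related Questions

Consistency of the Laguerre estimator is governed by the resolution which the two densities attain jointly, and this may be far below the number of parameters. It is enough to regularize either density. If both are too flexible, the damage reaches the distribution functions and can reach the reproduction number.

The results are asymptotic and concern global maximizers. They do not call into question the small degrees selected by BIC in applications. Two questions remain open. First, for one fixed pair $\phi_I,\phi_G$, parts (a) and (b) of Theorem 4.1 do not decide the case in which $d_n/n$ tends to a small positive constant. Part (c) shows that some pair then fails. Second, outside the range of Theorem 4.2 we have not identified the limit of the inconsistent estimator.

## 6 Appendix

### 6.1 Classical Facts on Laguerre Functions

The following facts are needed only for Lemma 4.8. The identities are in Szegő (1975, Section 5.1). The bounds are the cases $\alpha=0,1$ of Thangavelu (1993, Lemma 1.5.3).

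**Theorem 6.1.** *Let $h_m(x)=e^{-x/2}L_m^{(1)}(x)=\sum_{j\le m}\ell_j(x)$. Then $\int_0^\infty xh_m^2\,dx=m+1$, and the kernel of $\Pi_m$ is*
$$\Pi_m(x,y)=\frac{xh_m(x)\ell_m(y)-yh_m(y)\ell_m(x)}{x-y}.$$
*There is an absolute constant $K$ such that, for $m\ge1$ and $0<x\le m$,*
$$\ell_m(x)^2\le K\min\big(1,(mx)^{-1/2}\big),\qquad h_m(x)^2\le Km^{1/2}x^{-3/2}.$$

### 6.2 Proofs of Section 4.2

*Proof of Lemma 4.4.* Let $t_i$ be the minimum of $1$ and $n$ times the distance from $\Delta_i$ to the next larger serial interval, with $t_i=1$ for the largest. The intervals $[\Delta_i,\Delta_i+t_i/n]$ have disjoint interiors. On each of them, $q(\Delta_i)$ is at most the average of $q$ plus its variation. Hence $\sum_it_iq(\Delta_i)\le n+V(q)$, and Jensen's inequality gives
$$\sum_{i\in\mathcal I}\log q(\Delta_i)\le|\mathcal I|\log\Big(1+\frac{V(q)}n\Big)+|\mathcal I|\log\frac n{|\mathcal I|}+\sum_{i\in\mathcal I}\log\frac1{t_i}.$$
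The middle term is at most $\sqrt{n|\mathcal I|}$.

The gaps between the ordered $\Delta_i$ are at least the corresponding uniform spacings divided by $\|\phi_S\|_\infty$. Uniform spacings are jointly distributed as $E_j/(E_0+\dots+E_n)$ with iid standard exponential $E_j$. By the law of large numbers, $\sum_i(\log t_i)^2\le Kn$ w.h.p. The Cauchy–Schwarz inequality now gives (i).

For (ii), apply (i) separately to the early and the other members of $\mathcal I$, using (4.1) and (4.2), and enlarge $K$. ∎

*Proof of Lemma 4.5.* Take $K_0\ge16\cdot10^4$. Consider a pair $x=X_i$ whose indicator equals one, and put $\delta=10^4/d_{n,i}$. Then $\delta\le\delta\sigma\le\xi/16$. Lemma 3.2 provides the following peaks in $\mathcal G_m$:

- $\kappa[2\delta,\delta]$, if $m\ge d_{n,i}$;
- $\kappa[y,\delta']$, if $\sqrt m\ge d_{n,i}$ and $\delta\sqrt y\le\delta'\le\min(1,y/2)$.

We assign a peak and a weight to each of $I_1$, $I_2$ and $G$.

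*Case 1: $d_{n,i}=A_n$.* Choose $j$ with $\xi/8<2^{-j}\le\xi/4$, and a point $u=l2^{-j}$, $l\in\mathbb N$, in $[s_1-\xi/2,s_1-\xi/4]$. Put $v=s+u-2\delta$. Then $\xi/2\le u\le s_1$ and $3\xi/8\le v\le s_2$. We assign

- to $I_1$ the peak $\kappa[u,\delta\sqrt u]\in\mathcal G_{m_1}$, with weight $4^{-j}(1+u)^{-2}\ge\xi^2/(64(1+s_1)^2)$;
- to $G$ the peak $\kappa[2\delta,\delta]\in\mathcal G_{m_2}$, with weight $1$;
- to $I_2$ the peak $\kappa[v,2\delta\sigma]\in\mathcal G_{m_1}$, with weight $1/n$.

*Case 2: the pair is early and $d_{n,i}=B_n>A_n$.* We assign

- to $I_1$ and $I_2$ the peak $\kappa[2\delta,\delta]\in\mathcal G_{m_1}$, with weight $1$;
- to $G$ the peak $\kappa[s,2\delta\sigma]\in\mathcal G_{m_2}$, with weight $1/n$.

The peaks of weight $1/n$ are counted once for each pair. All other peaks are shared between pairs: we count one for each $(j,l)$ that occurs, and at most one peak of weight $1$ in each of the two spaces. Since $\sum_{j,l\ge1}4^{-j}(1+l2^{-j})^{-2}\le1$, the total weight in either space is at most $3$. Divide all weights by $4$, and give the remaining mass to $\mu_*$ and $\nu_*$. This defines finite mixtures $\mu,\nu$ with $f_{\mu,\nu}\ge f_{\mu_*,\nu_*}/64$.

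Now return to the pair $x$. Restrict the integral (2.1) so that the two variables with shared peaks lie in the intervals given by Lemma 3.2. Each of these intervals carries mass at least $1/11$ under its peak. The third variable then lies within $2\delta\sigma$ of the centre of its own peak. The infection time $s_1-I_1$ lies in $[3\xi/16,9\xi/16]$ in Case 1 and in $[s_1-3\delta,s_1]$ in Case 2, hence in $[0,w]$. Therefore
$$f_{\mu,\nu}(x)\ge\frac1{64}\cdot\frac{\xi^2}{64(1+s_1)^2}\cdot\frac1n\cdot\frac{\underline k}{11^2\cdot44\,\delta\sigma}.$$
This is an absolute constant times $\zeta(x)d_{n,i}/n$. Lemma 3.3 completes the proof, after enlarging $K_0$. ∎

*Proof of Lemma 4.6.* We treat the early and the other points of $\mathcal X_b$ separately, each with error $\varepsilon/2$. Put $\tau=1/b$, and let $k_*$ bound $\bar k$ for $2b\le w\le\tau$. By the observations preceding (4.1),
$$f_{\mu,\nu}(x)=\int_0^\tau k(s_1-u|w,c)\,\tilde\mu(u)\,\rho(s+u)\,du.$$
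Here $(\tilde\mu,\rho)=(\mu,\ \mu^b*\nu+(\mu-\mu^b)*\nu^b)$ at the early points, and $(\tilde\mu,\rho)=(\mu^b,\ \mu*\nu)$ at the others.

Divide $[0,\tau]$ into $N$ equal intervals $J_j$ and put $g_j=(\tilde\mu\mathbf 1_{J_j})^\vee*\rho$. Then $\sum_j\int g_j\le1$, and Lemma 3.1 gives $V(g_j)\le V_*:=16d_n/\sqrt b$. Let $k_j^+$ and $k_j^-$ be the supremum and infimum of $k(s_1-u|w,c)$ over $u\in J_j$. Then
$$\sum_jk_j^-g_j(s)\le f_{\mu,\nu}(x)\le\sum_jk_j^+g_j(s).$$
Since $k(\cdot|w,c)$ has variation at most $2k_*$, we have $\int(k_j^+-k_j^-)\,ds_1\le2k_*\tau/N$. Integrating in the coordinates $(s_1,s)$, we see that the two sums differ by at most $2k_*\tau/N$ in $L^1$. Fix $N$ so that this is at most $\varepsilon/4$.

It remains to approximate each $g_j$ from above on $[-\tau,\tau]$, with $L^1$ error at most $\varepsilon'=\varepsilon/(4Nk_*\tau)$. Divide this interval into $N'=\lceil4\tau V_*/\varepsilon'\rceil$ equal cells. On each cell, round the supremum of $g_j$ up to a multiple of $\varepsilon'/(4\tau)$. Taking the supremum and rounding each cost at most $\varepsilon'/2$. The resulting step function is described by $N'$ non-negative integers with sum at most $2N'(1+\varepsilon')/\varepsilon'$. There are at most $e^{Kd_n}$ such vectors, and $N$ is fixed. ∎

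Lemma 4.7 rests on the following discrete statement.

**Lemma 6.2.** *Let $\gamma\in(0,1)$, $M=16^{4/\gamma}$ and $\lambda,\Theta>0$. There is an $\eta>0$ with the following property. Let $Y_1,\dots,Y_n$ be iid integer variables with $\max_y\mathbb P(Y_1=y)\le p$, and let $\mathcal N\subset\mathbb Z$ satisfy $|\mathcal N|\le\Theta/p$. The law of $Y_1$, $p$ and $\mathcal N$ may depend on $n$. Put $t=\max(\lambda/n,Mp)$. Then w.h.p. all $\alpha,\beta:\mathcal N\to[0,\eta]$ with sums at most one satisfy*
$$\#\{i:(\alpha*\beta)(Y_i)\ge t\}\le\gamma n.$$

*Proof.* Choose $\varepsilon\le\gamma/16$ so small that $[e(1+\Theta/(\lambda\varepsilon))]^{4\varepsilon}\le2$. Put $\eta=\lambda\varepsilon/32$ and $N=\lceil\varepsilon n\rceil$.

Fix the $Y_i$ and suppose that $\alpha,\beta$ violate the claim. Independently draw $U_1,\dots,U_N$ from $\alpha$ and $U_1',\dots,U_N'$ from $\beta$, sending any missing mass to $\infty$. Let
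$$Z(y)=N^{-2}\#\{(j,l):U_j+U_l'=y\},\qquad y\in\mathbb Z.$$
Then $\mathbb EZ(y)=(\alpha*\beta)(y)$. Terms with no common index are independent, so
$$\operatorname{Var}Z(y)\le\Big(\frac1{N^2}+\frac{2\eta}N\Big)(\alpha*\beta)(y).$$
If $(\alpha*\beta)(y)\ge t$, Chebyshev's inequality gives, for large $n$,
$$\mathbb P(Z(y)<t/2)\le\frac4\lambda\Big(\frac1{\varepsilon^2n}+\frac{2\eta}\varepsilon\Big)\le\frac12 .$$
So for some outcome of the draws, the set $\Lambda=\{y:Z(y)\ge t/2\}$ contains $Y_i$ for at least $\gamma n/2$ indices. Also $|\Lambda|\le2/t$.

We now count the possible sets $\Lambda$. Put $L=t/p\ge M$, so that $|\mathcal N|\le\Theta Ln/\lambda$. Each $\Lambda$ is determined by two multisets of size $N$ from $\mathcal N\cup\{\infty\}$. For large $n$, their number is at most
$$\binom{|\mathcal N|+N}N^2\le\Big[e\Big(1+\frac\Theta{\lambda\varepsilon}\Big)L\Big]^{4\varepsilon n}\le2^nL^{\gamma n/4}.$$
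A fixed $\Lambda$ has $\mathbb P(Y_1\in\Lambda)\le2/L$. It therefore captures $\gamma n/2$ or more indices with probability at most $2^n(2/L)^{\gamma n/2}$. By the union bound, the claim fails with probability at most $8^nL^{-\gamma n/4}\le2^{-n}$. ∎

*Proof of Lemma 4.7.* If $s_1,s_2\le\tau$, all latent variables in (2.1) are at most $\tau$. So (4.1) remains true when $\mu$ and $\nu$ are restricted to $[0,\tau]$. Three triple convolutions occur in $q_0$ and $q_1$, and only the first is needed if $p_E=0$. Let $q$ be one of those needed, after this restriction.

By Lemma 3.1, one factor of $q$ is, up to restriction and reflection, a function $\chi\in\{\phi,\omega\phi\}$ with $\phi\in\{\mu,\nu\}$ and
$$\int_J|\chi'|\le4d_n\,\phi(J)^{1/2}\quad\text{for all intervals }J\subseteq[0,\infty).$$
Let $\delta=1/d_n$ and $J_j=[j\delta,(j+1)\delta]$. For $0\le j\le\tau d_n$ put
$$\alpha(j)=\delta\sup_{J_j}\chi\le\phi(J_j)+\delta\int_{J_j}|\chi'|.$$
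If the factor is reflected, relabel $j$ as $-j-1$. For an $\eta$-flat $(\mu,\nu)$ with $\eta\le1$ we get $\sum\alpha\le5$ and $\max\alpha\le5\sqrt\eta$.

The convolution $\rho$ of the other two factors gives mass at most $\eta$ to every interval of length $\delta$. Hence $\beta(l)=\rho([(l-1)\delta,(l+1)\delta])$ satisfies $\sum\beta\le2$ and $\max\beta\le2\eta$. Both sequences vanish outside $\mathcal N=\{j:|j|\le2\tau d_n+2\}$, and
$$q(s)\le d_n\,(\alpha*\beta)(\lfloor d_ns\rfloor).$$

Apply Lemma 6.2 to $\alpha/5$ and $\beta/2$, with
$$Y_i=\lfloor d_n\Delta_i\rfloor,\qquad p=\|\phi_S\|_\infty/d_n,\qquad\Theta=(4\tau+5)\|\phi_S\|_\infty,$$
and with $\gamma/3$ and $\lambda/10$ in place of $\gamma$ and $\lambda$. For small $\eta$ and $M=10\cdot16^{12/\gamma}$, it gives $q(\Delta_i)\le\max(\lambda d_n/n,M\|\phi_S\|_\infty)$ with at most $\gamma n/3$ exceptions. Combining the three convolutions in (4.1) yields (4.4). ∎

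### 6.3 Proofs of Section 4.3

*Proof of Lemma 4.8.* Write $\nu=\psi^2$, and put $\psi_0=\Pi_m(\psi\mathbf 1_{[0,a]})$ and $e=\psi-\psi_0$. Then $\|\psi_0\|^2\le1-\varepsilon$. We show that the error $e$ can be repaired near zero at little cost, so that the saved mass increases the likelihood.

*Step 1: the error near zero.* Let $m\ge a$ and $0<x\le a/2$. Since $e(x)=\int_a^\infty\Pi_m(x,y)\psi(y)\,dy$, Theorem 6.1 gives
$$e(x)^2\le\int_a^\infty\Pi_m(x,y)^2dy\le8\ell_m(x)^2\int_a^\infty h_m(y)^2dy+8x^2h_m(x)^2\int_a^\infty\frac{\ell_m(y)^2}{y^2}dy.$$
Use the pointwise bounds on $[a,m]$ and the normalizations of $h_m$ and $\ell_m$ on $[m,\infty)$. The two integrals on the right are then $O(m^{1/2})$ and $O(m^{-1/2})$. Since $x^2h_m(x)^2\le K\sqrt{mx}$, there is a $K_a$, depending only on $a$, with
$$e(x)^2\le K_a\min(m,1/x)^{1/2}. \tag{6.1}$$

*Step 2: a majorant with small mass.* Let $b\le\min(1/4,a/2)$ and $m\ge1/b$. The function $\chi_N=N^{-1/2}\sum_{j<N}\ell_j$ has norm one, and $\chi_N(0)=\sqrt N$. By (3.2), $\|\chi_N'\|\le N$, so $\chi_N^2\ge N/4$ on $[0,1/(4N)]$. Define
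$$g=\sum_NN^{-1/2}\chi_N^2,$$
where $N$ runs through the powers of two $1,2,4,\dots$ in $[1/(8b),m]$. Then $\int g\le10\sqrt b$. For $0<x\le b$, the term with the largest $N\le\min(m,1/(4x))$ shows that $g(x)\ge\min(m,1/x)^{1/2}/12$.

For $t\in(0,1)$ put $v=t\psi^2+12K_ag/t$, and choose $b\le t$ so small that $\int v\le2t$. We have $\psi^2\le v/t$ everywhere. On $(0,b]$, (6.1) gives
$$\psi^2\le(1+t)(\psi_0^2+e^2/t)\le(1+t)(\psi_0^2+v).$$

*Step 3: return to the sieve.* Write $v=\sum_{j\ge1}\psi_j^2$ as a finite sum with $\psi_j\in\mathcal P_m$. With independent standard normal $Z_0,Z_1,\dots$, put
$$\Psi=\psi_0+\sum_{j\ge1}\frac{Z_j}{Z_0}\psi_j,\qquad\tilde\nu=\frac{\Psi^2}{\|\Psi\|^2}\in\mathcal G_m.$$
The variable $\Psi(x)$ is Cauchy with centre $\psi_0(x)$ and scale $\sqrt{v(x)}$. The Poisson formula for $\log|z|$ in the upper half-plane gives $\mathbb E\log\Psi(x)^2=\log(\psi_0(x)^2+v(x))$. Jensen's inequality given $Z_0$ yields $\mathbb E\log\|\Psi\|^2\le\mathbb E\log(1-\varepsilon+2t/Z_0^2)$. Using Step 2 and $Q([b,\infty))\le t$, we obtain
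$$\mathbb E\int\log\frac{\tilde\nu}\nu\,dQ\ge-\log(1+t)-t\log\frac1t-\mathbb E\log\Big(1-\varepsilon+\frac{2t}{Z_0^2}\Big).$$
As $t\to0$, the right-hand side tends to $-\log(1-\varepsilon)>0$. Fix $t$, depending only on $\varepsilon$, for which it is positive. This determines $b$ and $m_0=\max(a,1/b)$, and some realization of $\tilde\nu$ has the required property. ∎
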